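\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\M{\mathcal{M}}
\newcommand\Rb{\mathcal{R}}
\newcommand\Gen{\mathcal{G}}
\newcommand\Trap{\mathcal{T}}
\newcommand\Ver{\mathcal{V}}
\newcommand\R{\mathbb{R}}
\newcommand\x{\mathbf{x}}
\newcommand\g{\mathbf{g}}
\newcommand\uvec{\mathbf{u}}
\newcommand\vvec{\mathbf{v}}
\newcommand\wvec{\mathbf{w}}
\newcommand\nvec{\mathbf{n}}
\newcommand\rvec{\mathbf{r}}
\newcommand\I{\mathbf{I}}
\newcommand\tr{\operatorname{tr}}
\newcommand\grad{\operatorname{grad}}
\newcommand\hess{\operatorname{Hess}}
\newcommand\dive{\operatorname{div}}
\newcommand\diag{\operatorname{diag}}
\newcommand\Sym{\operatorname{Sym}}

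\begin{document}

\title[A generic dichotomy for the constrained saddle dynamics]{A generic dichotomy between global convergence and stable cycles for the constrained saddle dynamics on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the global behavior of the constrained saddle dynamics, in which the position and $k$ unstable directions evolve together, on a closed Riemannian manifold of any dimension $d>k\geq1$. For a generic smooth energy, we prove that exactly one of two cases occurs. Either all trajectories of the dynamics of indices $k$ and $d-k$ converge, or an arbitrarily $C^2$-small change of the energy gives one of these two dynamics a linearly stable periodic orbit. In the first case, convergence persists under smooth $C^2$-small perturbations, a global merit function exists, the upward and downward searches connect all index-$k$ saddle points, and the numbers of critical points satisfy a new family of Morse inequalities. These inequalities fail for every Morse function on a surface of nonpositive Euler characteristic and, when $k=1$, for every mod 2 perfect Morse function on a manifold whose mod 2 Betti numbers are not all one. For a $C^2$-open and dense set of the energies that violate them, one of the two dynamics has an open set of initial states from which the gradient stays bounded away from zero. The same conclusion holds for the Euler scheme with a one-step eigenvector update, for any fixed momentum parameter in $[0,1)$ and all small step sizes.
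\end{abstract}

\maketitle

\section{Introduction}

Saddle points describe the transition states and excited states of a physical system, and their connections form its solution landscape \cite{YinPRL}. They are commonly computed by the dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ}, or the high-index saddle dynamics \cite{YZZ}. When the variables lie on a manifold, these methods become the constrained saddle dynamics (CSD) \cite{ZD,YHZ,HG}. The position follows the negative gradient reflected in $k$ directions, and the directions relax toward the lowest eigenvectors of the Hessian at the same time.

The local theory of this coupled system is well developed. Du and Shi \cite{DS} proved local linear convergence of the discrete CSD and of its momentum variant (MCSD), and showed that one update of the directions per iteration is enough. Hu and Grazioli \cite{HG} formulated the CSD on the Grassmann bundle and also proved local convergence; see \cite{SZZZ} for asymptotic stability in Euclidean space. Global convergence is raised as an open direction in \cite{DS}. Levitt and Ortner \cite{LO} showed that it cannot hold for every energy, by constructing energies for which the gentlest ascent dynamics cycles near a crossing of eigenvalues. Nonlocal methods have been developed by adding noise \cite{JM,LP}, or by assuming a Hessian that is nondegenerate everywhere \cite{SZZ}. A second open question is whether the upward and downward searches of \cite{YinPRL} reach all saddle points. Su et al.\ \cite{Su} proved a connectivity theorem for a modified dynamics that begins as a gradient flow. These works do not determine which energies allow the original dynamics to converge globally, or what global convergence would imply.

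In this paper, we show that the two questions are linked, and that the topology of the manifold restricts the answers. We work on a closed manifold of dimension $d$, with any index $1\leq k\leq d-1$ and any finite relaxation rate. Our first result is a dichotomy for generic smooth energies. If a single trajectory of index $k$ or $d-k$ fails to converge, then an arbitrarily $C^2$-small change of the energy creates a stable cycle for one of these two indices. Otherwise, convergence persists under all smooth $C^2$-small changes. Our second result describes the convergent case: the CSD then has a global merit function, and the upward and downward searches form a connected graph on the index-$k$ saddle points. Our third result is that convergence forces a family of inequalities on the numbers $c_j$ of critical points of index $j$. One of them is
\begin{equation}\label{eq: first inequality}
c_{k-1}-c_k+c_{k+1}\geq b_1,
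\end{equation}
where $b_1$ is the first mod 2 Betti number of the manifold. Failure can therefore be predicted by counting critical points. On a two-dimensional torus, for example, a $C^2$-open and dense set of energies has an open set of initial states from which the CSD never approaches a critical point. In higher dimensions, the inequalities fail for the Rayleigh quotient tested in \cite{DS}, regarded on the Grassmann manifold.

The proofs adapt several ideas from dynamical systems and control. The inequalities come from the Morse theory of flows \cite{Smale,Conley,CZ}. The construction of a cycle is modeled on the lemmas of Pugh \cite{Pugh} and Franks \cite{Franks}, which do not apply directly because only the scalar energy may be changed. We treat self-intersections in the spirit of Rifford's closing lemma for geodesics \cite{Rifford}. As in \cite{RR}, we regard the linearization along a closed orbit as a control system, and we analyze it by the saturation method of Jurdjevic and Kupka \cite{JK}. The role of the trace is familiar from vibrational control \cite{Meerkov}. The main new ingredients are the generic observability of the directions from the position, and a controllability lemma showing that third derivatives of the energy can, after a small preliminary perturbation, approximate any linearized return map with the given determinant.

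The paper is organized as follows. Section \ref{sec: main} reviews the CSD and states the main theorem. Section \ref{sec: generic} establishes the generic properties that we need. Section \ref{sec: convergent} treats the convergent case, and Section \ref{sec: cycles} constructs the stable cycles. Section \ref{sec: discrete} passes to the discrete CSD and MCSD. Examples are given in Section \ref{sec: examples}, and Section \ref{sec: discussion} discusses the scope of the results.

\section{Constrained saddle dynamics and the main theorem}\label{sec: main}

Let $\M$ be a compact connected Riemannian manifold without boundary, of dimension $d\geq2$. A compact connected feasible set of regular equality constraints is an example. Fix $1\leq k\leq d-1$ and a relaxation rate $\alpha>0$. For an energy $f$, write $\g=\grad f(\x)$ and $H=\hess f(\x)$.

Let $\Rb_k$ be the bundle of states $z=(\x,R)$, where $R=\I-2P$ and $P$ is the orthogonal projector onto a $k$-dimensional subspace $V\subset T_\x\M$. We put $Q=\I-P$. The tangent space to the fiber at $R$ is
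$$
\Ver_R=\{E=E^\top: ER+RE=0\},
$$
and $\Pi_R(B)=B-RBR$ belongs to $\Ver_R$ for every symmetric $B$. In the compact form of \cite{Su,DS,HG}, the index-$k$ CSD is
\begin{equation}\label{eq: CSD}
\dot\x=\uvec:=-R\g,\qquad \frac{D}{dt}R=\alpha\,\Pi_R(H),
\end{equation}
where $D/dt$ is the covariant derivative. The choice in \cite{DS} is $\alpha=1$. We denote this vector field by $X_f$; it is linear in $f$. A variation $(\delta\x,E)$ of a trajectory satisfies
\begin{equation}\label{eq: variation}
\begin{aligned}
\frac{D}{dt}\delta\x&=-E\g-RH\delta\x,\\
\frac{D}{dt}E&=-\alpha(EHR+RHE)+\alpha\Pi_R(\nabla_{\delta\x}H)+[\mathrm{Rm}(\uvec,\delta\x),R],
\end{aligned}
\end{equation}
where $\mathrm{Rm}$ is the curvature tensor.

If $(\x(t),R(t))$ solves \eqref{eq: CSD}, then so does
\begin{equation}\label{eq: reversal}
(\x(-t),-R(-t)).
\end{equation}
Thus the index-$(d-k)$ CSD is the index-$k$ CSD run backward, which is also the index-$k$ CSD of $-f$. The fiber over a critical point is invariant, and we call it a \emph{critical fiber}.

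An energy is \emph{simple} if it is a smooth Morse function whose Hessian has distinct eigenvalues $\lambda_1<\cdots<\lambda_d$ at each critical point. Let $\vvec_1,\dots,\vvec_d$ be the corresponding eigenvectors. At a critical point of index $k-1$ or $k+1$, the steady state with $V=\mathrm{span}\{\vvec_1,\dots,\vvec_k\}$ has a one-dimensional unstable manifold (Lemma \ref{lem: index}). Its two branches leave along $\pm\vvec_k$ or $\pm\vvec_{k+1}$, respectively, and we call them the \emph{upward} or \emph{downward searches} from that point. If all these searches converge to index-$k$ saddle points, they define the \emph{search graph}. Its vertices are the index-$k$ saddle points, and each critical point of index $k\pm1$ gives an edge joining the limits of its two searches.

Let $c_j$ be the number of critical points of index $j$, and let $b_j=\dim H_j(\M;\mathbb{Z}_2)$. For a $k$-element set $S\subset\{1,\dots,d\}$, define
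$$
\nu(S)=\sum_{i\in S}i-\frac{k(k+1)}2,\qquad \iota_j(S)=\nu(S)+\bigl|S\mathbin\triangle\{1,\dots,j\}\bigr|,
$$
where $\triangle$ is the symmetric difference, and put
$$
G(t)=\sum_{|S|=k}t^{\nu(S)},\qquad G_j(t)=\sum_{|S|=k}t^{\iota_j(S)}.
$$

\begin{theorem}[Generic dichotomy]\label{thm: main}
There is a residual set $\Gen\subset C^\infty(\M)$ of simple energies such that each $f\in\Gen$ satisfies exactly one of the following.
\begin{enumerate}
\item[(I)] Every trajectory of the CSD of index $k$ and of index $d-k$ converges to a steady state.
\item[(II)] For every $\varepsilon>0$, there is a smooth $\tilde f$ with $\|\tilde f-f\|_{C^2}<\varepsilon$ whose CSD of index $k$ or of index $d-k$ has a linearly stable periodic orbit, along which $\grad\tilde f\neq0$.
\end{enumerate}
In case {\rm(I)}, the following also hold.
\begin{enumerate}
\item[(a)] There is a continuous function on $\Rb_k$ that decreases strictly along every nonconstant trajectory. For almost every initial state in $\Rb_k$, the position converges to an index-$k$ saddle point.
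\item[(b)] For every smooth energy in a $C^2$-neighborhood of $f$, the position converges to a critical point along every trajectory of index $k$ or $d-k$.
\item[(c)] All upward and downward searches converge to index-$k$ saddle points, each such saddle point is the limit of a search, and the search graph is connected.
\item[(d)] There is a polynomial $\Theta$ with nonnegative integer coefficients such that
\begin{equation}\label{eq: Morse}
\sum_{j=0}^d c_jG_j(t)=G(t)\sum_{j=0}^d b_jt^j+(1+t)\Theta(t).
\end{equation}
This relation implies \eqref{eq: first inequality}.
\end{enumerate}
\end{theorem}

To state the failure of convergence in a form that is stable under perturbation, we call a nonempty set $\{\Lambda<0\}$, with $\Lambda\in C^\infty(\Rb_k)$, a \emph{trap} if
$$
X_f\Lambda<0\ \text{ on }\{\Lambda=0\},\qquad \g\neq0\ \text{ on }\{\Lambda\leq0\}.
$$
A trajectory that starts in a trap stays there, so its gradient is bounded away from zero. Let $\Trap_k\subset C^2(\M)$ be the set of energies whose index-$k$ CSD has a trap. It is open, and $\Trap_{d-k}=-\Trap_k$. A periodic orbit as in (II) lies in a trap, namely a small sublevel set of a local Lyapunov function.

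\begin{corollary}[Topological obstruction]\label{cor: obstruction}
Among the $C^2$ Morse functions whose numbers $c_j$ violate \eqref{eq: Morse}, those in $\Trap_k\cup\Trap_{d-k}$ form a $C^2$-open and dense set.
\end{corollary}

\begin{proof}
The numbers $c_j$ are locally constant on the open set of $C^2$ Morse functions. Hence a function that violates \eqref{eq: Morse} is a $C^2$-limit of members of $\Gen$ that violate it too. These satisfy (II).
\end{proof}

\begin{remark}
Suppose that, for every smooth energy in some $C^2$-open set, almost every trajectory of index $k$ and of index $d-k$ satisfies $\liminf_{t\to\infty}\|\g\|=0$. This excludes (II), so (a)--(d) hold for the generic energies in that set. Thus even this weak form of global convergence, if it is robust, implies the existence of a merit function and the connectivity of the search graph.
\end{remark}

\section{Steady states and generic properties}\label{sec: generic}

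\subsection{Steady states}
Let $f$ be simple. A state is steady if and only if $\g=0$ and $RH=HR$. The steady states are therefore the pairs $(\x^*,S)$, where $\x^*$ is a critical point and $V=\mathrm{span}\{\vvec_i:i\in S\}$. Their linearization is known \cite{Su,HG}; we need the exact dimensions of their unstable manifolds.

\begin{lemma}[Unstable dimensions]\label{lem: index}
Let $f$ be simple and let $\x^*$ have index $j$. Then $(\x^*,S)$ is hyperbolic, with unstable dimension $\iota_j(S)$. This dimension is $0$ exactly when $S=\{1,\dots,k\}$ and $j=k$, and it is $1$ exactly when $S=\{1,\dots,k\}$ and $j=k\pm1$. Every nonconstant trajectory in a critical fiber runs from a steady state to one of smaller unstable dimension.
\end{lemma}

\begin{proof}
At a steady state, \eqref{eq: variation} is block triangular. The block $-RH$ has eigenvalues $\lambda_i$ for $i\in S$ and $-\lambda_i$ for $i\notin S$, of which $|S\mathbin\triangle\{1,\dots,j\}|$ are positive. The other block has eigenvalues $\alpha(\lambda_i-\lambda_l)$ for $i\in S$, $l\notin S$, of which $\nu(S)$ are positive. If $S\neq\{1,\dots,k\}$, both counts are at least one. If $S=\{1,\dots,k\}$, their sum is $|j-k|$.

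In the critical fiber, $V(t)=e^{-\alpha tH}V(0)$. This is a gradient flow that decreases $\tr(PH)$, so a nonconstant trajectory has distinct limits $S^\pm$ as $t\to\pm\infty$. Put $s_m(S)=|\{i\in S:i>m\}|$. The dimension of $V(t)\cap\mathrm{span}\{\vvec_{m+1},\dots,\vvec_d\}$ is constant. It equals $s_m(S^+)$, as one sees from an echelon basis of $V(0)$, and it is at most $s_m(S^-)$ by semicontinuity. Thus $s_m(S^+)\leq s_m(S^-)$ for all $m$, with one strict inequality. The claim follows from
$$
\iota_j(S)=\sum_{m=0}^{d-1}s_m(S)+2s_j(S)+j-k-\frac{k(k+1)}2 .
$$
\end{proof}

\subsection{Perturbations along an arc}
A state is \emph{regular} if $P\g\neq0$ and $Q\g\neq0$. We then write
$$
\g=a\vvec+b\wvec,\qquad \uvec=a\vvec-b\wvec,\qquad \nvec=(b\vvec+a\wvec)/\|\g\|,
$$
with $a,b>0$ and unit vectors $\vvec\in V$, $\wvec\in V^\perp$. Note that $\langle\g,\nvec\rangle>0$. The normal space to the velocity is
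$$
N=\uvec^\perp=\R\nvec\oplus V_1\oplus V_2,\qquad V_1=V\cap\vvec^\perp,\quad V_2=V^\perp\cap\wvec^\perp .
$$
Let $Z$ be the space of bilinear forms on $V_1\times V_2$. We identify symmetric operators with bilinear forms, and $\Sym(N)$ with the symmetric operators that annihilate $\uvec$.

\begin{lemma}[Algebra of a regular state]\label{lem: algebra}
At a regular state,
\begin{enumerate}
\item[(i)] $\Pi_R:\Sym(N)\to\Ver_R$ is onto;
\item[(ii)] $E\mapsto(-E\g,\,E|_{V_1\times V_2})$ is an isomorphism from $\Ver_R$ to $N\oplus Z$;
\item[(iii)] $\Pi_R(B)\g=\langle\g,\nvec\rangle B\nvec$ for $B\in\Sym(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An element of $\Ver_R$ is determined by its $V\times V^\perp$ block, and that block of $\Pi_R(B)$ is $2B$. The projections of $\vvec$ and $\wvec$ on $N$ are nonzero multiples of $\nvec$. So the four parts of this block are nonzero multiples of $B(\nvec,\nvec)$, $B(\nvec,V_2)$, $B(V_1,\nvec)$ and $B(V_1,V_2)$, which can be chosen independently. This proves (i).

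For (ii), the relation $ER+RE=0$ gives $\langle E\g,\uvec\rangle=0$. If $E\g=0$, then $E\vvec=E\wvec=0$, because these vectors lie in $V^\perp$ and $V$. Hence the map is injective, and the dimensions agree since $k(d-k)=d-1+(k-1)(d-k-1)$. Finally, $\Pi_R(B)\g=B\g+RB\uvec=B\g$, and $\g\in\mathrm{span}\{\uvec,\nvec\}$.
\end{proof}

\begin{lemma}[Realization by a change of energy]\label{lem: realization}
Along an embedded arc in $\M$, let $B(t)$ and $T(t)$ be smooth, compactly supported, symmetric bilinear and trilinear forms on the normal spaces. There are smooth functions $h_\rho$, supported within distance $\rho$ of the supports of $B$ and $T$, such that $\grad h_\rho=0$ and $\hess h_\rho=B$ on the arc, and
$$
\limsup_{\rho\to0}\|h_\rho\|_{C^2}\leq C_d\max_t\|B(t)\|.
$$
If $B=0$, then also $\nabla^3h_\rho=T$ on the arc. The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Use Fermi coordinates $(t,y)$ and put
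$$
h_\rho=\Bigl(\tfrac12B(t)(y,y)+\tfrac16T(t)(y,y,y)\Bigr)\varphi_0(\|y\|/\rho),
$$
where $\varphi_0$ is a fixed cutoff supported in $(-1,1)$ and equal to one near zero. The second $y$-derivatives of the quadratic term are bounded by a constant times $\max\|B\|$. All other derivatives of order at most two are $O(\rho)$.
\end{proof}

A time $t$ is \emph{good} for a curve $(\x(t),R(t))$ if the state is regular and the position $\x(t)$ is visited at no other time, modulo the period when the curve is closed. For the curves used below, the good times form an open set, and a thin tube around a compact interval of good times meets no other part of the curve. Lemma \ref{lem: realization} can thus be applied there without affecting the rest of the curve.

\subsection{Observability and transversality}
For a noncritical point $\x_0$, let $\x(t;R)$ be the position along the solution of \eqref{eq: CSD} that starts from $(\x_0,R)$. Here $R$ may have any index from $0$ to $d$; the choices $R=\pm\I$ give the gradient flows. We call $f$ \emph{observable} if, at every noncritical $\x_0$,
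\begin{enumerate}
\item[(O1)] for $R_1\neq R_2$, the curves $\x(t;R_1)$ and $\x(t;R_2)$ have different Taylor series at $t=0$;
\item[(O2)] for $0\neq E\in\Ver_R$, the variation $\partial_R\x(t;R)[E]$ does not vanish to infinite order at $t=0$.
\end{enumerate}

\begin{lemma}[Generic observability]\label{lem: observable}
The observable energies contain a residual subset of $C^\infty(\M)$.
\end{lemma}

\begin{proof}
Let $\uvec_m(R)$ be the $m$-th covariant derivative of $\dot\x(t;R)$ at $t=0$, so that $\uvec_0=-R\g$. Differentiating \eqref{eq: CSD} gives $\uvec_1=-(1+\alpha)RH\uvec_0-\alpha H\g$. By induction, for $m\geq1$,
\begin{equation}\label{eq: jets}
\uvec_m=-(1+\alpha)R\,\nabla^{m+1}f(\uvec_0^m,\cdot)-\alpha\nabla^{m+1}f(\uvec_0^{m-1},\g,\cdot)+\cdots,
\end{equation}
where exponents denote repeated arguments, and the omitted terms depend only on $R$ and the $m$-jet of $f$.

Put $\ell=d^2+d$, and let $\mathcal J$ be the bundle of $(\ell+1)$-jets of functions. Consider the set $\mathcal B$ of triples formed by a jet with $\g\neq0$ and reflections $R_1\neq R_2$ at its base point, such that $\uvec_m(R_1)=\uvec_m(R_2)$ for $0\leq m\leq\ell$. At a point of $\mathcal B$, choose a local vector field $\xi$ with $\eta=(R_1-R_2)\xi\neq0$. The function
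$$
F_m=\langle\xi,\uvec_m(R_1)-\uvec_m(R_2)\rangle
$$
involves derivatives of $f$ of order at most $m+1$. By \eqref{eq: jets}, adding a symmetric tensor $T$ to the derivative of order $m+1$ changes $F_m$ at this point by $-(1+\alpha)T(\uvec_0^m,\eta)$. This is a nonzero linear function of $T$. Hence $dF_1,\dots,dF_\ell$ are independent, and $\mathcal B$ is covered by countably many submanifolds of codimension $\ell$.

The pair $(R_1,R_2)$ depends on at most $d^2/2$ parameters, so these submanifolds have dimension less than $\dim\mathcal J-d$. By Thom's transversality theorem \cite{AR}, the jet of a generic $f$ misses their images in $\mathcal J$. This gives (O1).

For (O2), replace $(R_1,R_2)$ by $(R,E)$ with $\|E\|=1$, and replace the differences by $\partial_R\uvec_m[E]$. Where $\partial_R\uvec_0[E]=0$, the same computation applies with $\eta=E\xi$.
\end{proof}

\begin{lemma}[Good times]\label{lem: good}
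Let $f$ be observable. Consider a periodic orbit, or a compact segment of a nonperiodic trajectory, in $\Rb_k$ outside the critical fibers. Then all but finitely many of its times are good.
\end{lemma}

\begin{proof}
At a nonregular time, $R\g=\pm\g$. If such times accumulate at $t_0$, then $\dot\x\pm\g$ vanishes to infinite order at $t_0$ for one choice of sign. So $\x$ has the Taylor series of the solution with $R=\pm\I$, contrary to (O1).

Suppose next that $\x(t_i)=\x(s_i)$ and $t_i\neq s_i$ for infinitely many distinct $t_i$. We may assume $(t_i,s_i)\to(t,s)$, and $t\neq s$ since $\x$ is an immersion. Written as graphs over a common coordinate, the two arcs agree along a convergent sequence, so they have contact of infinite order. Both are traversed with speed $\|\g\|$. Hence $\x(t+\tau)$ has the Taylor series of $\x(s\pm\tau)$, and (O1) and \eqref{eq: reversal} give $R(t)=\pm R(s)$. The plus sign is excluded because the states at $t$ and $s$ are distinct. With the minus sign, uniqueness gives $R(t+\tau)=-R(s-\tau)$ for all $\tau$, which is impossible at $\tau=(s-t)/2$.
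\end{proof}

\begin{proposition}[Generic connecting trajectories]\label{prop: generic}
There is a residual set $\Gen\subset C^\infty(\M)$ of simple observable energies for which every nonconstant trajectory joining two steady states goes from a larger to a smaller unstable dimension.
\end{proposition}

\begin{proof}
Simple energies are open and dense. By Lemma \ref{lem: index}, it suffices to make the stable and unstable manifolds transverse outside the critical fibers. Indeed, a transverse intersection that contains a nonconstant trajectory has positive dimension, equal to the difference of the unstable dimensions.

Near a simple energy, parametrize an unstable and a stable manifold by immersions $\phi_f(\xi)$ and $\psi_f(\xi')$ that are $C^1$ in all variables. Suppose that $f$ is observable and that $\phi_f(\xi)=\psi_f(\xi')=z(0)$ lies outside the critical fibers. We claim that, in a chart, the derivative of $\phi-\psi$ with respect to $(f,\xi,\xi')$ is onto.

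Otherwise a nonzero covector annihilates its range. Transport this covector by the flow to $\omega(t)$. Then $\omega(X_f)=0$, and variation of constants gives
$$
\int_{\R}\omega(t)\bigl(X_h(z(t))\bigr)\,dt=0
$$
for every $h$ that vanishes near the critical points. The two tails of $z$ approach critical fibers, so Lemma \ref{lem: good} provides an interval of good times for the whole trajectory. By Lemmas \ref{lem: realization} and \ref{lem: algebra}(i), $X_h$ can be any field along $z$ that is tangent to the fibers and supported in this interval. Thus $\omega$ annihilates $\Ver_R$ there, and is the pullback of a covector $\bar\omega$ on $\M$. For a variation with $\delta\x(t_0)=0$, the pairing $\bar\omega(\delta\x)$ is constant. Differentiating it at $t_0$ gives $\bar\omega(E\g)=0$ for all $E\in\Ver_R$. By Lemma \ref{lem: algebra}(ii), $\bar\omega$ annihilates $N$. It also annihilates $\uvec$, so $\omega=0$, a contradiction.

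Surjectivity is an open condition and uses only finitely many directions $h$. The triples $(f,\xi,\xi')$ above are therefore covered by countably many sets $\mathcal U_i\times\mathcal C_i$, with $\mathcal U_i$ open and $\mathcal C_i$ compact, on which it holds with a fixed finite-dimensional space of directions. The energies in $\mathcal U_i$ with a nontransverse intersection in $\mathcal C_i$ form a relatively closed set, which has empty interior by Sard's theorem. Removing all these sets from the simple observable energies gives $\Gen$.
\end{proof}

\section{Global convergence and connectivity of the solution landscape}\label{sec: convergent}

We use the following facts about flows on compact spaces \cite{Conley,CZ}. Suppose that there are finitely many steady states, and that they can be ordered so that every other trajectory runs from a higher to a lower one. Then they form a Morse decomposition. In that case the chain recurrent set consists of the steady states, and a continuous function decreases strictly along all other trajectories. If the space is a closed manifold $Y$ and the steady states $e$ are hyperbolic, then
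\begin{equation}\label{eq: Conley}
\sum_e t^{\dim W^u(e)}=\sum_i\dim H_i(Y;\mathbb{Z}_2)\,t^i+(1+t)\Theta(t),
\end{equation}
where $\Theta$ has nonnegative integer coefficients. For any flow, every $\omega$-limit set, and the chain recurrent set itself, is chain recurrent for the flow restricted to it.

\begin{lemma}[Persistence of convergence]\label{lem: persistence}
Let $f$ be simple, and suppose that the chain recurrent set of $X_f$ on $\Rb_k$ consists of the steady states. Then statement {\rm(b)} of Theorem \ref{thm: main} holds.
\end{lemma}

\begin{proof}
If $\tilde f\to f$ in $C^2$, then $X_{\tilde f}\to X_f$ uniformly. By Gronwall's inequality, trajectories of $X_{\tilde f}$ are pseudo-orbits of $X_f$ with errors tending to zero. Hence their $\omega$-limit sets accumulate only on the chain recurrent set of $X_f$. These sets are connected. So, for $\tilde f$ close to $f$, each trajectory eventually stays in a prescribed neighborhood of one steady state $(\x^*,R^*)$ of $X_f$.

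The gradient $\tilde\g$ of $\tilde f$ satisfies $\frac{D}{dt}\tilde\g=-\tilde HR\tilde\g$. In a local orthonormal frame, this is a linear equation whose matrix is close to the symmetric invertible matrix $\Sigma=-H(\x^*)R^*$. Therefore
$$
\frac{d}{dt}\langle\tilde\g,\Sigma\tilde\g\rangle\geq c\|\tilde\g\|^2
$$
for some $c>0$. It follows that $\|\tilde\g\|^2$ is integrable, and it tends to zero because its derivative is bounded. The position thus converges to the unique critical point of $\tilde f$ near $\x^*$. Reversing time gives the statement for index $d-k$.
\end{proof}

\begin{proposition}[The convergent case]\label{prop: convergent}
If $f\in\Gen$ satisfies {\rm(I)}, then {\rm(a)--(d)} hold and {\rm(II)} fails.
\end{proposition}

\begin{proof}
By \eqref{eq: reversal}, every trajectory in $\Rb_k$ converges in both time directions. By Proposition \ref{prop: generic}, the steady states, ordered by unstable dimension, form a Morse decomposition. This gives the function in (a). The stable manifolds of positive codimension have measure zero, so the rest of (a) follows from Lemma \ref{lem: index}. Lemma \ref{lem: persistence} gives (b), which excludes (II).

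The fiber of $\Rb_k$ is a real Grassmann manifold, with mod 2 Poincar\'e polynomial $G(t)$. Its cohomology is generated by the Stiefel--Whitney classes of the tautological bundle $V$, which is defined over all of $\Rb_k$. By the Leray--Hirsch theorem, the Poincar\'e polynomial of $\Rb_k$ is $G(t)\sum_jb_jt^j$. Now \eqref{eq: Conley} and Lemma \ref{lem: index} give \eqref{eq: Morse}. Since $G(t)=1+t+\cdots$, its first two coefficients read
$$
c_k=1+\Theta_0,\qquad c_{k-1}+c_{k+1}=b_1+1+\Theta_0+\Theta_1,
$$
and these imply \eqref{eq: first inequality}.

For (c), a search starts at a steady state of unstable dimension one, so it ends at one of unstable dimension zero. For each component of the search graph, take the union of the stable manifolds of the steady states that define its vertices and edges. This set is open. Indeed, a trajectory that passes near the steady state of an edge either converges to it or follows one of its two searches into an open basin. These sets are disjoint, and the complement of their union consists of finitely many immersed submanifolds of codimension at least two. Such a complement cannot disconnect the connected manifold $\Rb_k$, so the graph has one component. It has an edge by \eqref{eq: first inequality}, and hence every vertex lies on an edge.
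\end{proof}

\section{Stable cycles from nonconvergent trajectories}\label{sec: cycles}

We first close a nonconvergent trajectory by a small change of the Hessian along an arc. We then stabilize the closed orbit, in one of the two time directions, by changing the third derivatives of the energy. By Lemma \ref{lem: realization}, this second change may be large while its $C^2$ norm is small.

\subsection{Closing a trajectory}

\begin{proposition}[Closing lemma]\label{prop: closing}
Let $f$ be simple and observable, and suppose that a trajectory $z(t)$ in $\Rb_k$ does not converge as $t\to\infty$. Then there are smooth energies $f_1$, arbitrarily $C^2$-close to $f$, whose CSD has a periodic orbit outside the critical fibers. This orbit has an interval of good times near whose positions $f_1=f$.
\end{proposition}

\begin{proof}
The $\omega$-limit set of $z$ is not contained in the critical fibers. Otherwise it would be a connected chain recurrent set of the gradient flow in one fiber, hence a single steady state. By invariance and Lemma \ref{lem: good}, it contains a regular state $z_*$. If $z$ is periodic, we take $f_1=f$. Assume that it is not.

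Near the position of $z_*$, choose coordinates $(s,y)\in\R\times\R^{d-1}$ with $ds(\uvec)>0$. By Lemma \ref{lem: algebra}(ii), the slope $p=dy(\uvec)/ds(\uvec)$ can be completed to coordinates $(s,y,p,\zeta)$ near $z_*$. The trajectories in this chart are the solutions of a system
\begin{equation}\label{eq: graph}
y''=F_1(s,y,y',\zeta),\qquad \zeta'=F_2(s,y,y',\zeta).
\end{equation}
Arbitrary functions $y(s),\zeta(s)$ define a curve $(s,y,y',\zeta)$ which, suitably parametrized, satisfies $\dot\x=-R\g$. Its defect
$$
\Delta=\frac{D}{dt}R-\alpha\Pi_R(H)\in\Ver_R
$$
is bounded pointwise by a constant times the residual in \eqref{eq: graph}.

Scale $s$ so that the trajectory of $z_*$ stays in the chart for $0\leq s\leq3$. Given $\delta>0$, the trajectory $z$ makes a passage $(y_1,\zeta_1)$ and a later passage $(y_2,\zeta_2)$, both within $\delta$ of that of $z_*$ in $C^2[0,3]$. By Lemma \ref{lem: good}, choose $s_1\in(2,3)$ on the first passage and $s_0\in(0,1)$ on the second, both good for the segment that contains the two passages. Let $\Gamma$ be the part of $z$ between these two states. We close $\Gamma$ by the bridge
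$$
(y,\zeta)=(1-\varphi)(y_2,\zeta_2)+\varphi\,(y_1,\zeta_1)+(\beta\eta,0),\qquad s_0\leq s\leq s_1.
$$
Here $\varphi$ is a fixed smooth function, equal to $0$ for $s\leq1$ and to $1$ for $s\geq2$. The smooth function $\beta$ is positive on $(s_0,s_1)$ and zero elsewhere, and $\eta\in\R^{d-1}$ is so small that $\|\beta\eta\|_{C^2}\leq\delta$. The closed curve is smooth, and its defect is $O(\delta)$ and supported in the bridge. The constants depend only on $f$ and the chart.

We next arrange that the support of the defect consists of good times. Write $\bar y=(1-\varphi)y_2+\varphi y_1$. A position $(s(t),y(t))$ of $\Gamma$ lies on the open bridge exactly when $s_0<s(t)<s_1$ and
$$
\frac{y(t)-\bar y(s(t))}{\beta(s(t))}=\eta .
$$
By Sard's theorem, we can take $\eta$ to be a regular value of this function of $t$. If $d\geq3$, there are then no intersections.

If $d=2$, the variable $\zeta$ is absent and the intersections are transverse. They cannot accumulate at the ends of the bridge, since $\Gamma$ visits each end only once and lies outside the strip $s_0<s<s_1$ near that time. So there are finitely many. At an intersection $s_i$, let $\hat y$ be the solution of \eqref{eq: graph} with the same value and slope as $y$, and replace $y$ by
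$$
y+\varphi_0\bigl((s-s_i)/\rho\bigr)(\hat y-y),
$$
with $\varphi_0$ as in Lemma \ref{lem: realization}. For small $\rho$, this change is $O(\delta)$ in $C^2$ and $O(\delta\rho)$ in $C^1$. It keeps the intersection point and, by transversality, creates no new one. The defect is still $O(\delta)$, and it now vanishes near each intersection.

By Lemma \ref{lem: algebra}(i), we can write $\Delta=\alpha\Pi_R(B)$ with $B\in\Sym(N)$ smooth, of size $O(\delta)$, and supported in good times. Lemma \ref{lem: realization} gives $h$ with $\|h\|_{C^2}=O(\delta)$ such that $\grad h=0$ and $\hess h=B$ along the whole closed curve. This curve is a periodic orbit for $f_1=f+h$. If the support of $h$ is thin enough, it avoids an interval of good times of $\Gamma$ away from the bridge.
\end{proof}

\subsection{A controllability lemma}
Let $m\geq1$, $q\geq0$ and $n=2m+q$. On a compact interval $J$, consider the linear system $\dot\xi=(A(t)+U(t))\xi$ for $\xi=(y,p,\zeta)\in\R^m\times\R^m\times\R^q$, with smooth coefficients
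\begin{equation}\label{eq: normal form}
A=\begin{pmatrix}A_0&\I&0\\ *&A_0&A_1\\ *&*&A_2\end{pmatrix},\qquad
U=U(K,L)=\begin{pmatrix}0&0&0\\ K&0&0\\ L&0&0\end{pmatrix}.
\end{equation}
The control $U$ ranges over a $C^\infty(J)$-module $\mathcal K$ of such matrices with $K$ symmetric.

\begin{lemma}[Assignment of the transition matrix]\label{lem: control}
Assume the following.
\begin{enumerate}
\item[(H1)] For every constant symmetric $K$, some $U(K,L(t))$ belongs to $\mathcal K$.
\item[(H2)] The products $L_0K$ of constant matrices, with $K$ symmetric and $U(0,L_0)\in\mathcal K$, span $\R^{q\times m}$.
\item[(H3)] There is an interior time $t_0$ with the following property. If $q=0$ and $m\geq2$, then $A_0(t_0)+A_0(t_0)^\top$ is not a multiple of $\I$. If $q\geq1$, then no nonzero solution of $\dot\xi=A\xi$ has $y$ vanishing to infinite order at $t_0$.
\end{enumerate}
Then the transition matrices over $J$, for controls supported in the interior of $J$, are dense among the matrices of determinant $\exp\int_J\tr A\,dt$.
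\end{lemma}

\begin{proof}
Let $\mathfrak A$ be the set of smooth matrix functions $F$ with the following property: on every subinterval, the transition matrix of $\dot\xi=F\xi$ is a limit of transition matrices of $A+U$, with $U\in\mathcal K$ supported inside that subinterval. This set contains $A+\mathcal K$ and is closed under uniform limits. If $F_1,F_2\in\mathfrak A$, rapid alternation shows that $\vartheta F_1+(1-\vartheta)F_2\in\mathfrak A$ for every smooth $\vartheta:J\to[0,1]$. Hence
$$
\mathfrak c=\{W:\mathfrak A+W\subset\mathfrak A\}
$$
is a closed convex cone, and $\mathfrak g=\mathfrak c\cap(-\mathfrak c)$ is a $C^\infty(J)$-module. Its elements are traceless, because the controls do not change determinants. We use three rules.

(R1) \emph{If $F_i\in\mathfrak A$, $c_i\to+\infty$ and $F_i/c_i\to W$, then $W\in\mathfrak c$.} Indeed, $(1-c_i^{-1})F+c_i^{-1}F_i\to F+W$. In particular, $\mathcal K\subset\mathfrak g$.

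(R2) \emph{If $W\in\mathfrak g$ and $\Xi=e^W$, then $F\mapsto\dot\Xi\,\Xi^{-1}+\Xi F\Xi^{-1}$ maps $\mathfrak A$ onto itself.} For any $W\in\mathfrak c$, running $F+W/\varepsilon$ for a time $\varepsilon$ near $t$ inserts the factor $e^{W(t)}$ in the limit $\varepsilon\to0$. Inserting $\Xi^{-1}$ and $\Xi$ at the two ends of a subinterval proves the rule. It follows that $\mathfrak g$ is invariant under conjugation by $\Xi$, so $\mathfrak g$ is a Lie algebra.

(R3) \emph{If $W\in\mathfrak c$ is constant and $e^{2\pi W}=\I$, then $W\in\mathfrak g$.} By periodicity, the factors $e^{-\varepsilon W}$ can be inserted. Doing so at spacing $\varepsilon$ gives $F-W$ in the limit.

\smallskip
\noindent\textbf{Step 1: the first column.}
For $W=U(K,L)\in\mathfrak g$, rule (R2) with $\Xi=\I+cW$ gives
\begin{equation}\label{eq: gauge}
A+c(\dot W+[W,A])-c^2U(K^2,LK)\in\mathfrak A,\qquad c\in\R.
\end{equation}
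By (R1), $-U(K^2,LK)\in\mathfrak c$. Replace $L$ by $L+c'L_0$ and let $c'\to\pm\infty$, to obtain $U(0,L_0K)\in\mathfrak g$. By (H1) and (H2), $\mathfrak g$ contains $U(K,L)$ for every symmetric $K$ and every $L$.

Now take $W=U(K,0)$ with $K$ constant. The quadratic term in \eqref{eq: gauge} lies in $\mathfrak g$ and can be removed, so $[W,A]\in\mathfrak g$. Removing the lower left block of $[W,A]$ leaves
$$
Y_K=\begin{pmatrix}-K&0&0\\ [K,A_0]&K&0\\ 0&0&0\end{pmatrix}\in\mathfrak g .
$$

\smallskip
\noindent\textbf{Step 2: the symplectic algebra.}
Since $Y_\I=\diag(-\I,\I,0)$, we may conjugate $A$ by $\diag(\lambda\I,\lambda^{-1}\I,\I)$. Dividing by $\lambda^2$ and letting $\lambda\to\infty$, we see that $\mathfrak c$ contains the matrix whose only nonzero block is $\I$ in position $(y,p)$. Hence
$$
\Omega=\begin{pmatrix}0&\I\\ -\I&0\end{pmatrix},
$$
extended by zero on $\zeta$, lies in $\mathfrak c$, and in $\mathfrak g$ by (R3). Conjugating $U(K,L)$ by $e^{\pi\Omega/2}$ gives all symmetric blocks in position $(y,p)$ and all blocks in position $(\zeta,p)$. Taking brackets, we find that $\mathfrak g$ contains $\mathfrak{sp}(2m,\R)$, acting on $(y,p)$, and all maps from $(y,p)$ to $\zeta$.

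We claim that the values at $t_0$ of the elements of $\mathfrak g$ fill $\mathfrak{sl}(n,\R)$.

\smallskip
\noindent\textbf{Step 3: the case $q=0$.}
For $m=1$, we have $\mathfrak{sp}(2,\R)=\mathfrak{sl}(2,\R)$. For $m\geq2$, the only nonzero block of $[Y_\I,Y_K]$ is $2[K,A_0]$, in position $(p,y)$. Its antisymmetric part is $[K,A_0+A_0^\top]$, which is nonzero at $t_0$ for some $K$ by (H3). This value is therefore outside $\mathfrak{sp}(2m,\R)$. Since $\mathfrak{sp}(2m,\R)$ is a maximal subalgebra of $\mathfrak{sl}(2m,\R)$, the claim follows.

\smallskip
\noindent\textbf{Step 4: the case $q\geq1$.}
Write matrices in blocks for $\R^{2m}\oplus\R^q$, and put $C=\binom{0}{A_1}$. Let $\hat A$ be the upper left block of $A$. By Step 2 and (R2),
$$
\begin{pmatrix}O\hat AO^{-1}&OC\\ 0&A_2\end{pmatrix}\in\mathfrak A
$$
for every $O$ in the unitary group $\mathrm{U}(m)\subset\mathrm{Sp}(2m,\R)$. Average over this group with the probability density $1+\tr O/(2m)$, where $\tr$ is the real trace. The term containing $\tr O$ does not affect the upper left block, since it is odd under $O\mapsto-O$. That block thus becomes a matrix commuting with $\mathrm{U}(m)$, which has the form $\sigma\I+\sigma'\Omega$. The matrix $\int(\tr O)\,O\,dO$ commutes with $\mathrm{U}(m)$, is symmetric, and has positive trace. So it is a positive multiple of $\I$. After removing $\sigma'\Omega$, we obtain
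$$
\begin{pmatrix}\sigma\I&c_*C\\ 0&A_2\end{pmatrix}\in\mathfrak A,\qquad c_*>0 .
$$
Conjugation by the symplectic matrices $\pm\diag(\lambda^{-1}\I,\lambda\I)$ multiplies $C$ by $\pm\lambda$. Hence the upper right block $C$ lies in $\mathfrak g$, and $F_0=\diag(\sigma\I,A_2)\in\mathfrak A$.

Let $\mathfrak r$ be the space of smooth row vectors $r(t)$ such that the upper right block $er$ lies in $\mathfrak g$ for every $e\in\R^{2m}$. Bracketing with $\mathfrak{sp}(2m,\R)$ multiplies $C$ on the left, and $\mathfrak{sp}(2m,\R)$ generates the full associative matrix algebra. So $\mathfrak r$ contains the rows of $A_1$. Apply (R2) to $F_0$, with $W$ equal to the block $c\,er$. The result differs from $F_0$ by the block $c\,e(\dot r+rA_2-\sigma r)$. By (R1), $\mathfrak r$ is closed under $r\mapsto\dot r+rA_2$.

Suppose that $r(t_0)\zeta_0=0$ for all $r\in\mathfrak r$, and solve $\dot\zeta=A_2\zeta$ with $\zeta(t_0)=\zeta_0$. Then $A_1\zeta$ vanishes to infinite order at $t_0$. Consequently $(0,0,\zeta)$ has the Taylor series of a solution of $\dot\xi=A\xi$, and (H3) gives $\zeta_0=0$. Thus all upper right blocks occur as values at $t_0$. Together with the lower left blocks, they generate $\mathfrak{sl}(n,\R)$.

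\smallskip
\noindent\textbf{Step 5: conclusion.}
Since $\mathfrak g$ is a module, it contains every smooth traceless matrix function supported near $t_0$. Let $\Psi(t)$ be the uncontrolled transition matrix. Take a smooth path $\Xi(t)$ in $\mathrm{SL}(n,\R)$, from $\I$ to any given element, that varies only near $t_0$. Then $\Psi\Xi$ is the transition matrix of $A+\Psi\dot\Xi\,\Xi^{-1}\Psi^{-1}$, which belongs to $\mathfrak A$.
\end{proof}

\subsection{Stabilization of a periodic orbit}

\begin{proposition}[Stabilization]\label{prop: stabilization}
Let $f_1$ be smooth. Suppose that its CSD has a periodic orbit in $\Rb_k$ with an interval of good times near whose positions $f_1$ coincides with an observable energy. Then there are smooth energies, arbitrarily $C^2$-close to $f_1$, with a periodic orbit outside the critical fibers whose transverse Floquet multipliers lie all inside, or all outside, the unit circle.
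\end{proposition}

\begin{proof}
\textbf{Step 1: the determinant.}
By \eqref{eq: variation}, the divergence with respect to the natural volume on $\Rb_k$ is
\begin{equation}\label{eq: divergence}
\dive X=\bigl(1+\alpha(d-k)\bigr)\tr(PH)-(1+\alpha k)\tr(QH).
\end{equation}
The determinant of the linearized return map has modulus $e^{\mathcal I}$, where $\mathcal I=\oint\dive X\,dt$. We make $\mathcal I\neq0$ by a small perturbation in the first half of the given interval.

If $d\geq3$, one of $V_1,V_2$ is nonzero. Let $P'$ be the projector onto it, and apply Lemma \ref{lem: realization} with
\begin{equation}\label{eq: B}
B=c\,\phi(t)P',
\end{equation}
where $\phi\geq0$ is a bump function and $c$ is small. Since $\Pi_R(B)=0$, the orbit is unchanged. By \eqref{eq: divergence}, $\mathcal I$ is a nonconstant affine function of $c$.

If $d=2$, write $h_{vv},h_{vw},h_{ww}$ for the entries of $H$ in the frame $(\vvec,\wvec)$. Then $\dive X=(1+\alpha)(h_{vv}-h_{ww})$ and $\frac{D}{dt}\vvec=-\alpha h_{vw}\wvec$, so that
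$$
\dot a=h_{vv}a-(1+\alpha)h_{vw}b,\qquad \dot b=-h_{ww}b+(1+\alpha)h_{vw}a .
$$
Put $\theta=\arctan(b/a)$. The angle from $\uvec$ to $\g$ is $2\theta$, and the geodesic curvature $\kappa$ of $\x(t)$ satisfies $\kappa\|\g\|=-\alpha h_{vw}-\dot\theta$. Eliminating $H$ gives
$$
\dive X\,dt=(1+\alpha)\,d\log(ab)+\frac{2(1+\alpha)^2}{\alpha}\cot(2\theta)\,(d\theta+\kappa\,ds),
$$
where $s$ is arc length. Up to boundary terms, the arc thus contributes a positive multiple of $\int\kappa\,(g_T/g_N)\,ds$ to $\mathcal I$, where $g_T$ and $g_N$ are the tangential and normal components of $\g$.

Any small smooth deformation of the arc and of the energy, supported near the middle of the arc, can be turned into an orbit again. Indeed, $R$ is determined by the direction of $\dot\x=-R\g$, and the small defect is removed by Lemmas \ref{lem: algebra}(i) and \ref{lem: realization}, without changing $\g$ on the curve. First deform the arc so that $\kappa g_T\neq0$ on a subarc. Then add $c\,\phi(s)y$ to the energy, in Fermi coordinates and with a cutoff, where $\phi\geq0$ is a bump function on that subarc. This keeps $g_T$ and changes $g_N$ by $c\phi$. The derivative of $\mathcal I$ with respect to $c$ is nonzero, so again we can make $\mathcal I\neq0$.

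\smallskip
\noindent\textbf{Step 2: the normal form.}
We consider variations modulo the vector field $X$, on an interval $J$ of good times. Each class has a unique representative $(y,E)$ with $y\in N$. It satisfies \eqref{eq: variation} with a term $\tau X$ added. Differentiating $\langle y,\uvec\rangle=0$ and using $\langle E\g,\uvec\rangle=0$, we get
\begin{equation}\label{eq: tau}
\tau\|\uvec\|^2=\langle RHy,\uvec\rangle-\Bigl\langle y,\frac{D}{dt}\uvec\Bigr\rangle,
\end{equation}
which depends on $y$ alone. By Lemma \ref{lem: algebra}(ii), we may use $p=-E\g$ and $\zeta=E|_{V_1\times V_2}$ as coordinates. In an orthonormal frame adapted to $\R\nvec\oplus V_1\oplus V_2$, the first equation reads $\dot y=A_{yy}y+p$. Let $A_{pp}$ be the coefficient of $p$ in $\dot p$. Replacing $p$ by $p+\frac12(A_{yy}-A_{pp})y$ brings the system to the form \eqref{eq: normal form}, with
$$
m=d-1,\qquad q=(k-1)(d-k-1),\qquad A_0=\tfrac12(A_{yy}+A_{pp}).
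$$

Now apply Lemma \ref{lem: realization} with $B=0$ and a trilinear form $T(t)$. The orbit and $\mathcal I$ are unchanged, and the second equation of \eqref{eq: variation} gains the term $\alpha\Pi_R(T(y,\cdot,\cdot))$. By Lemma \ref{lem: algebra}(iii), this is the control $U(K,L)$ with
$$
K=-\alpha\langle\g,\nvec\rangle\,T(\nvec,\cdot,\cdot),\qquad Ly=2\alpha\,T(y,\cdot,\cdot)|_{V_1\times V_2}.
$$

\smallskip
\noindent\textbf{Step 3: the hypotheses of Lemma \ref{lem: control}.}
The symmetric form $T(\nvec,\cdot,\cdot)$ is arbitrary, which gives (H1). For (H2), take $T=l\otimes l\otimes l$, where $l\neq0$ is a linear form with $l(\nvec)=0$, constant in the frame. Then $K=0$ and $L_0y=2\alpha\,l(y)\,l|_{V_1}\otimes l|_{V_2}$. As $K$ ranges over symmetric matrices, $l\circ K$ is an arbitrary linear form, and the forms $l|_{V_1}\otimes l|_{V_2}$ span $Z$. This gives (H2).

Suppose that $q=0$ and $d\geq3$, and take $t_0$ with $\phi(t_0)>0$. The perturbation \eqref{eq: B} satisfies $B\uvec=0$ and $RB=\pm B$. By \eqref{eq: variation} and \eqref{eq: tau}, it changes $A_{yy}$ by $-RB$ and $A_{pp}$ by $-\alpha RB$. The projector $P'$ is not scalar on $N$, since $P'\nvec=0$. Hence (H3) and $\mathcal I\neq0$ both hold for all but two values of $c$.

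Suppose that $q\geq1$, and take $J$ in the second half of the given interval, where the energy is unchanged. Consider a solution with $y$ vanishing to infinite order at $t_0$. It comes from a variation with $\delta\x=y+\sigma\uvec$, where $\sigma(t_0)=0$ and $\dot\sigma=-\tau$. By \eqref{eq: tau}, $\delta\x$ also vanishes to infinite order. Then (O2) gives $E(t_0)=0$, so the solution is zero. Thus (H3) holds. For $d=2$, it is vacuous.

\smallskip
\noindent\textbf{Step 4: conclusion.}
The linearized return map is the product of the transition matrix over $J$ and a fixed invertible matrix. By Lemma \ref{lem: control}, we can choose $T$ so that it is arbitrarily close to $e^{\mathcal I/n}\diag(\pm1,1,\dots,1)$, with the sign of its original determinant. Since $\mathcal I\neq0$, all multipliers then lie on the same side of the unit circle. With $T$ fixed, the function $h_\rho$ of Lemma \ref{lem: realization} tends to zero in $C^2$ as $\rho\to0$.
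\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Take $\Gen$ from Proposition \ref{prop: generic}. If (I) holds, Proposition \ref{prop: convergent} gives (a)--(d) and excludes (II). If (I) fails, apply Propositions \ref{prop: closing} and \ref{prop: stabilization} to the index, $k$ or $d-k$, that has a nonconvergent trajectory. If the multipliers lie inside the unit circle, the resulting orbit is linearly stable. If they lie outside, its reversal \eqref{eq: reversal} is linearly stable for the other index. In both cases (II) holds.
\end{proof}

\section{Discrete constrained saddle dynamics and their momentum variants}\label{sec: discrete}

The scheme of \cite{DS} with a one-step eigenvector update is
\begin{equation}\label{eq: scheme}
\begin{cases}
\bar\rvec_n=-\Delta t\,R_n\g_n+\gamma\rvec_n,\\
\x_{n+1}=\mathrm{Ret}_{\x_n}(\bar\rvec_n),\qquad \rvec_{n+1}=\mathcal P_n\bar\rvec_n,\\
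R_{n+1}=\mathcal P_n\,\mathrm{Orth}\bigl(R_n+\Delta t\,\Pi_{R_n}(H_n)\bigr)\,\mathcal P_n^{-1},
\end{cases}
\end{equation}
with $\rvec_0=0$. Here $\mathrm{Ret}$ is a smooth retraction, $\mathcal P_n$ is the parallel transport from $\x_n$ to $\x_{n+1}$, and $\mathrm{Orth}$ is the nearest point projection onto the index-$k$ reflections. The choice $\gamma=0$ gives the discrete CSD, and $0<\gamma<1$ gives the discrete MCSD. A fixed momentum parameter changes the effective relaxation rate, but it does not remove the obstruction.

\begin{proposition}[Trapping of the discrete iterates]\label{prop: discrete}
Let $0\leq\gamma<1$ and $f\in C^2(\M)$. Suppose that \eqref{eq: CSD} with $\alpha=1-\gamma$ has a trap. For every compact subset of the trap, there is $\Delta t_0>0$ such that, if $0<\Delta t\leq\Delta t_0$, the iterates of \eqref{eq: scheme} that start in this subset stay in the trap. In particular, $\inf_n\|\g_n\|>0$.
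\end{proposition}

\begin{proof}
Let $\{\Lambda<0\}$ be the trap, and let $l_n$ and $l_n'$ be the horizontal and vertical parts of $d\Lambda$ at $z_n=(\x_n,R_n)$. Since $\gamma<1$, we have $\|\rvec_n\|=O(\Delta t)$ uniformly in $n$. Taylor expansion gives
$$
\Lambda(z_{n+1})=\Lambda(z_n)+l_n(\bar\rvec_n)+\Delta t\,l_n'(\Pi_{R_n}(H_n))+O(\Delta t^2)
$$
and $l_{n+1}(\rvec_{n+1})=l_n(\bar\rvec_n)+O(\Delta t^2)$. Hence $\Lambda_n=\Lambda(z_n)+\frac{\gamma}{1-\gamma}l_n(\rvec_n)$ satisfies
$$
\Lambda_{n+1}=\Lambda_n+\frac{\Delta t}{1-\gamma}(X_f\Lambda)(z_n)+O(\Delta t^2),\qquad \Lambda_n=\Lambda(z_n)+O(\Delta t).
$$
Choose $\eta>0$ such that $\Lambda\leq-\eta$ on the compact subset and $X_f\Lambda<0$ on $\{|\Lambda|\leq3\eta\}$. For small $\Delta t$, the sequence $\Lambda_n$ decreases whenever it lies in $[-2\eta,-\eta]$, and each of its steps is smaller than $\eta$. By induction, $\Lambda_n\leq-\eta$, and so $\Lambda(z_n)<0$ for all $n$.
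\end{proof}

Since \eqref{eq: Morse} does not involve $\alpha$, Corollary \ref{cor: obstruction} applies to \eqref{eq: scheme} for each fixed $\gamma$ and all sufficiently small step sizes.

\section{Examples}\label{sec: examples}

\subsection{Surfaces and three-dimensional manifolds}

\begin{corollary}\label{cor: surfaces}
Let $\M$ be a closed surface with Euler characteristic $\chi\leq0$. For every metric and every $\alpha>0$, the set $\Trap_1$ is open and dense in $C^2(\M)$.
\end{corollary}

\begin{proof}
Here $k=d-k=1$. Since $c_0-c_1+c_2=\chi$ and $b_1=2-\chi$, inequality \eqref{eq: first inequality} reads $\chi\geq1$. Every Morse function violates it, and Corollary \ref{cor: obstruction} applies.
\end{proof}

This covers doubly periodic potentials in the plane and energies of two angles. On these surfaces, no nonempty $C^2$-open condition on the energy can guarantee convergence from almost every initial state.

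When $d=3$, we have $c_0-c_1+c_2-c_3=0$, so \eqref{eq: first inequality} reads $c_3\geq b_1$ for $k=1$ and $c_0\geq b_1$ for $k=2$. On the three-dimensional torus, $\Trap_1\cup\Trap_2$ is therefore open and dense among the Morse functions with at most two minima or at most two maxima.

\subsection{Perfect Morse functions and the Rayleigh quotient}
A Morse function is mod 2 perfect if $c_j=b_j$ for all $j$. These energies have as few critical points as the Betti numbers allow.

\begin{corollary}\label{cor: perfect}
Suppose that $b_k\neq1$, or that $k=1$ and $b_j\neq1$ for some $0\leq j\leq d$. Then $\Trap_k\cup\Trap_{d-k}$ is $C^2$-open and dense among the mod 2 perfect Morse functions.
\end{corollary}

\begin{proof}
Suppose that a perfect Morse function satisfies \eqref{eq: Morse}. Setting $t=1$ gives $\Theta=0$, and the constant terms give $b_k=1$. If $k=1$, listing the sets $S=\{i\}$ shows that
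$$
G_j(t)=t^jG(t)+t^{j-1}+t^{j+d}-t^{2j-1}-t^{2j}.
$$
Then \eqref{eq: Morse} becomes $(1+t^{d+1})\sum_jb_jt^j=(1+t)\sum_jb_jt^{2j}$. Hence $b_j=b_{\lfloor j/2\rfloor}$ for $0\leq j\leq d$, and all $b_j$ equal $b_0=1$. Under either hypothesis, \eqref{eq: Morse} therefore fails, and Corollary \ref{cor: obstruction} applies.
\end{proof}

The experiments in \cite{DS} include $f(X)=-\tr(X^\top AX)$ for orthonormal $2$-frames $X$ in $\R^{100}$, where $A$ has eigenvalues $1,\dots,100$ and $k=4$. On the Grassmann manifold of $2$-planes, $f$ is a mod 2 perfect Morse function, and $b_4=3$. Reversing the order of the eigenvectors of $A$ is an isometry that carries $f$ to $-f$ plus a constant. Since $\Trap_{d-4}=-\Trap_4$, Corollary \ref{cor: perfect} shows that $f$ lies in the closure of $\Trap_4$. Thus an arbitrarily $C^2$-small change of this energy on the Grassmann manifold traps the index-$4$ CSD itself.

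\subsection{Rayleigh quotient on the sphere}
Case (I) also occurs, in every dimension and for every index. Let $\alpha=1$ and $f(\x)=\frac12\x^\top A\x$ on $\mathbb{S}^d$, where $A$ is symmetric with distinct eigenvalues. This energy is simple. Put $W=\R\x\oplus V\subset\R^{d+1}$, and regard $Q$ as the projector onto $W^\perp$. By \eqref{eq: CSD}, $Q\dot\x=-QA\x$ and $Q\dot\vvec=-QA\vvec$ for every section $\vvec(t)$ of $V(t)$. Hence $W(t)=e^{-tA}W(0)$, which is a gradient flow with finitely many steady states. The chain recurrent set therefore lies over the invariant subspaces $W$. Over each of them, $V=W\cap\x^\perp$, and $\x$ follows the gradient ascent of $f$ on the unit sphere of $W$. So the chain recurrent set consists of the steady states.

By Lemma \ref{lem: persistence}, all members of $\Gen$ in a $C^2$-neighborhood of $f$ satisfy (I), and no energy in this neighborhood has a trap. The same argument applies on real projective space. In particular, Corollary \ref{cor: surfaces} fails for both closed surfaces with $\chi>0$, and the exception $b_j\equiv1$ in Corollary \ref{cor: perfect} is necessary.

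\section{Conclusion and discussion}\label{sec: discussion}

For a generic energy on a closed manifold, global convergence of the CSD of indices $k$ and $d-k$ is either complete and robust, or it is destroyed on an open set of initial states by an arbitrarily $C^2$-small perturbation. In the first case, a merit function exists and the search graph is connected. The Morse relation \eqref{eq: Morse} rules out this case for large classes of energies, including all energies on surfaces of nonpositive Euler characteristic. For these classes, the local convergence of the one-step scheme has no $C^2$-robust global counterpart that covers both indices.

The results have several limits. The perturbations are small in $C^2$, the norm that controls the right-hand side of \eqref{eq: CSD}, but their third derivatives may be large, and we give no lower bound on the volume of the traps. Unless $d=2k$ or a symmetry exchanges $f$ and $-f$, we do not determine which of the two indices is trapped. The edges of the search graph are computed from the critical points of index $k\pm1$, so its connectivity does not by itself give an algorithm that starts from a single point. Finally, the theorem concerns a finite relaxation rate; with exact eigenvectors, the vector field is discontinuous at eigenvalue crossings and our Morse argument does not apply. It would be interesting to know whether the dichotomy holds for smoother perturbations, and which manifolds of dimension at least three carry an energy of type (I).

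\end{document}
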